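# Luck, Ability, and Control: Optimal Effort When Success Is Inconclusive

Claude

*Autonomous unpublished manuscript*

**Abstract**

A student chooses between high and low effort without knowing which pays. Deimen and Wirtz solve this discounted correlated bandit for three states, conclusive successes, and a single probability of bad luck. We allow any finite number of states and arbitrary outcome distributions under high effort. If low effort is *unambiguous*, a condition on its likelihoods, optimal effort is determined by the sign of one stopping problem, and we obtain the value function. The condition is necessary and sufficient for the low-effort region to be convex for all high-effort distributions with given means. When each effort level has two possible outcome distributions, no such condition is needed: we give an explicit formula for the optimal policy, for all distributions with finite means and all joint priors. The cutoff of Deimen and Wirtz remains linear when good luck is added, but not when bad luck depends on the state.

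JEL: D83, D81, C61, I21

Keywords: correlated bandit, optimal experimentation, ladder epochs, perseverance, procrastination.

## 1 Introduction

A good grade rarely settles whether hard work is worthwhile. A student may pass by luck, and an able student may be more reliable than a diligent one. Her record then reveals only gradually whether she needs effort and whether effort is enough. Since both questions concern the same person, what she learns from working hard also changes what she expects from taking it easy.

Deimen and Wirtz (2020, 2022) model this situation as a two-armed bandit with correlated arms. Their student can succeed without effort ($\alpha$), cannot succeed ($\beta$), or can succeed only with effort ($\omega$). Their main theorem, Proposition 1 of the 2020 version, gives the optimal policy as an explicit linear cutoff in beliefs. Its proof shows that one success fixes the effort level forever, so that only runs of failures need to be ordered. This step relies on the absence of good luck and on a common probability of bad luck.

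In this paper, we remove both restrictions, along with the restrictions to three states and to binary outcomes. We keep two effort levels and geometric discounting, and we take the set of states to be finite. There are four results.

First, we solve every model in which low effort is *unambiguous*: its record can be stopped so that it favors all states in which low effort is better until the stop, and all states in which high effort is better at the stop. High-effort outcomes and the prior are unrestricted. The optimal action is given by the sign of a stopping problem that involves only high-effort outcomes, and the value function is a sum of such problems (Proposition 1).

Second, this condition is exactly what a rule of this form requires. If it fails, the low-effort region is not convex for some high-effort distributions with the same means. If it holds, the cutoff is linear precisely when high effort is unambiguous too (Proposition 2).

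Third, we solve every two-armed bandit in which each arm has two possible outcome distributions, whatever the distributions and their correlation. Beyond its means, each arm matters only through one constant, which we express by total variation distances (Proposition 3).

Fourth, a qualitative cutoff property holds without any condition on the distributions. Raising the probability that effort pays, with conditional beliefs fixed, weakly raises cumulative effort at every date and along almost every path (Proposition 4).

The closest theoretical work besides Deimen and Wirtz is Keener (1985). He solves the two-armed bandit with two states and expresses its threshold through ladder variables and Spitzer series. Two-state problems with a finite horizon go back to Feldman (1962) and Kelley (1974). The use of ladder epochs is Keener's idea, and our Lemma 1 is a version of that two-state calculation. Our contribution is the solution for beliefs of higher dimension. Proposition 3 covers the discounted two-state problem, the three-state problem of Deimen and Wirtz, and two independent two-type arms (Gittins, 1979) with one formula.

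Camargo (2007) establishes cutoff strategies for a class of correlated two-armed bandits. Our Proposition 4 concerns a particular direction of change in beliefs and applies to every finite-state model. Klein and Rady (2011) study a game with negatively correlated arms, and Wu (2026) studies approaches to a problem that are correlated through its unknown difficulty. Successes are conclusive in both papers.

Several tools in the proofs are borrowed. We describe plans by two-parameter processes, following Mandelbaum (1986). A change of measure makes the arms independent and the rewards multiplicative, in the spirit of Nash (1980). We bound all plans and then attain the bound, as Weber (1992) does for independent arms, using nested stopping problems as in monotone control (Karatzas and Shreve, 1984). Proposition 4 uses the lattice argument of Topkis (1978).

Section 2 sets up the model and Section 3 works through an example. Section 4 contains the results and Section 5 concludes. The Appendix gives the proofs.

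## 2 Model

A student chooses effort $e\in\{H,L\}$ in periods $0,1,2,\dots$ and discounts by $\delta\in(0,1)$. High effort costs $c$. A state $s$ in a finite set $S$ is fixed throughout, and her belief about it is $p$.

In state $s$, effort $e$ produces an observed outcome in $\mathbb R^d$ with distribution $P^e_s$, independently of the past. The first coordinate is her payoff and has finite mean $\mu^e_s$. Any other coordinates are feedback. The return to effort is
$$\Delta_s=\mu^H_s-c-\mu^L_s .$$
Let $S_H=\{s:\Delta_s>0\}$ and $S_L=\{s:\Delta_s<0\}$. We assume that both are nonempty, since otherwise one effort level is always optimal. The *control belief* is $p(S_H)$.

A *plan* chooses effort after every history. An effort level is *optimal at $p$* if some optimal plan begins with it. By standard dynamic programming (Blackwell, 1965), optimal plans exist, and it is optimal to follow the policy $e^*$ that chooses $H$ exactly when $H$ is optimal at the current belief. We write $V(p)$ for $1-\delta$ times the expected gain of an optimal plan over low effort forever.

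Let $X_1,X_2,\dots$ be the successive outcomes of low effort and $Y_1,Y_2,\dots$ those of high effort. The first $m$ outcomes of effort $e$ form its *record*, whose likelihood in state $s$ is $\ell^e_m(s)$, with $\ell^e_0=1$. The record *favors $L$* if
$$\ell^e_m(r)\ge \ell^e_m(s)\qquad\text{for all } r\in S_L,\ s\in S_H .$$
It *favors $H$* if all the reverse weak inequalities hold. Stopping times may be infinite, and $\delta^\infty=0$.

**Definition.** A *spell* of effort $e$ is a stopping time $\sigma\ge1$ of the outcomes of $e$ such that, almost surely, the record favors $e$ at every $m<\sigma$ and favors the other effort level at $\sigma$ if $\sigma<\infty$. Effort $e$ is *unambiguous* if it has a spell.

**Discussion of the assumptions.** Whether low effort is unambiguous does not depend on $p$ or $\delta$. It depends on high effort only through the signs of $\Delta$. It holds in the following two classes, each of which allows any number of states.

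(a) *Two ability levels, arbitrary noise.* The states fall into two groups. Low effort has distribution $G$ on the first and $G'$ on the second, and $\Delta_s\le0$ on the first. A spell ends when the record first becomes strictly more likely under $G'$ than under $G$.

(b) *Many ability levels, no good luck without effort.* In every state of $S_H$, low effort surely yields one particular outcome, called failure. Let $\varepsilon_s$ be the probability that low effort fails in state $s$. A spell is given by $\sigma=1$ if the first outcome is a failure and $\sigma=\infty$ otherwise, so $E_s\delta^\sigma=\delta\varepsilon_s$.

The model of Deimen and Wirtz belongs to both classes. The cost matters only through $\Delta$, so the roles of the two effort levels can always be exchanged.

## 3 Illustrative example

Take the states $\alpha,\beta,\omega$ and add good luck. A success pays 1 and a failure pays 0. Success has probability $4/5$ in state $\alpha$, and in state $\omega$ under high effort. Otherwise it has probability $1/5$. Let $c=1/5$ and $\delta=3/4$.

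For either effort level, a spell lasts until failures outnumber successes. If the success probability is $q$, the expected discount factor $y\in(0,1)$ over a spell solves $y=\delta(1-q+qy^2)$. Writing $\sigma$ for the low-effort spell and $\tau$ for the high-effort spell, we obtain Table 1.

| | $\alpha$ | $\beta$ | $\omega$ |
|---|---|---|---|
| $\Delta_s$ | $-1/5$ | $-1/5$ | $2/5$ |
| $1-E_s\delta^\sigma$ | $5/6$ | $1/3$ | $1/3$ |
| $1-E_s\delta^\tau$ | $5/6$ | $1/3$ | $5/6$ |

Table 1: Returns to effort and discounted lengths of spells.

Deimen and Wirtz compare two pivotal plans that differ in the order of high and low effort. We do the same with whole spells. One plan runs the high-effort spell first, the other runs the low-effort spell first, and both continue identically afterward. In state $s$, the high-effort spell has normalized gain $\Delta_s(1-E_s\delta^\tau)$, and postponing it multiplies this gain by $E_s\delta^\sigma$. The advantage of starting with high effort is therefore
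$$\sum_s p_s\Delta_s\,(1-E_s\delta^\sigma)(1-E_s\delta^\tau). \tag{1}$$
Here it equals $(20p_\omega-25p_\alpha-4p_\beta)/180$. Corollary 1 below shows that its sign determines the optimal action.

A student with a uniform prior thus starts with low effort. After one failure, her belief about $(\alpha,\beta,\omega)$ is proportional to $(1,4,4)$ and she works hard. If she then succeeds once and fails twice, it is proportional to $(1,16,4)$ and she returns to low effort. A success no longer ends her experimentation.

## 4 General outcomes

### 4.1 Optimal policy

For two distributions $G,G'$, define
$$K(G,G')=\exp\Big(\sum_{n\ge1}\frac{\delta^n}{n}\,\big\|G^{\otimes n}-G'^{\otimes n}\big\|\Big), \tag{2}$$
where $\|\cdot\|$ is total variation distance, the largest difference in the probability of an event. This constant is symmetric in $G$ and $G'$. It equals 1 for identical distributions and $1/(1-\delta)$ for mutually singular ones.

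**Lemma 1** *Let $\rho$ be a stopping time of an i.i.d. sequence with distribution $G$ or $G'$. Then*
$$1-E_G\delta^\rho\le K(G,G')\,(1-E_{G'}\delta^\rho).$$
*Equality holds if and only if, almost surely, the record is weakly more likely under $G$ at every $m<\rho$ and weakly more likely under $G'$ at $\rho$ if $\rho<\infty$.*

Our main result keeps the low-effort spell in (1) fixed and maximizes over the duration of high effort.

**Proposition 1** *Suppose that low effort is unambiguous. Let $\sigma$ be a spell, put $\kappa_s=1-E_s\delta^\sigma$, and define*
$$\Phi(p)=\max_{\tau\ge1}\ \sum_{s\in S}p_s\Delta_s\kappa_s\,(1-E_s\delta^\tau), \tag{3}$$
*where $\tau$ ranges over stopping times of the high-effort outcomes. High effort is optimal at $p$ if and only if $\Phi(p)\ge0$. Low effort is optimal at $p$ if and only if $\Phi(p)\le0$. Moreover,*
$$V(p)=\sum_{k\ge0}E_p\big[\delta^{\sigma_k}\max\{\Phi(p^k),0\}\big], \tag{4}$$
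*where $\sigma_k$ is the total length of $k$ consecutive low-effort spells and $p^k$ is the posterior given their outcomes alone.*

The weights $\kappa_s$ do not depend on the belief. In class (a), they are proportional to $K(G,G')$ on the first group and to 1 on the second. In class (b), they equal $1-\delta\varepsilon_s$. The student can thus reweight her belief by $\kappa$ and act as if low effort were a safe arm. The proof has two parts.

**Part 1** *The gain from any plan splits into one term for each low-effort spell, and each term is bounded by a stopping problem of the form (3).*

The difficulty is that a plan may interrupt a spell, and the interruption has different consequences in different states. We construct one random date that, in discounted terms, falls later within the spell than in every state of $S_H$ and earlier than in every state of $S_L$. Evaluating the plan at this common date can only raise its gain.

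**Part 2** *One plan attains all these bounds.*

Every completed low-effort spell favors high effort. The solutions of the successive stopping problems are therefore nested, so the student can carry them out one after another.

The next result shows that the hypothesis cannot be weakened if high effort is to remain unrestricted. It also identifies the source of linearity.

**Proposition 2**

*(i) If low effort is unambiguous, the set of beliefs at which it is optimal is convex. Otherwise, there are high-effort distributions with the same means $\mu^H_s$ for which this set is not convex. For those distributions, no choice of weights $\kappa$ in (3) gives the characterization in Proposition 1.*

*(ii) Suppose that low effort is unambiguous. If high effort has a spell $\tau$, then $\Phi(p)$ has the same sign as the linear function (1). If high effort has no spell, the set of beliefs at which the student is indifferent is not convex, so no linear function has the same sign as $\Phi$ at every belief.*

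Now suppose that each effort level has two types. Thus $S=\{0,1\}^2$, and in state $(a,b)$ low effort has distribution $G_a$ and high effort has distribution $F_b$. Put $K_L=K(G_0,G_1)$ and $K_H=K(F_0,F_1)$. At least one effort level is then unambiguous, which yields a complete solution.

**Proposition 3** *With two types for each effort level, define*
$$\Psi(p)=\max_{j\in\{0,1\}}\ \min_{i\in\{0,1\}}\ \sum_{a,b}p_{ab}\,\Delta_{ab}\,K_L^{\mathbf 1\{a=i\}}K_H^{\mathbf 1\{b=j\}}. \tag{5}$$
*For all distributions $G_0,G_1,F_0,F_1$ with finite mean payoffs and every joint belief $p$, high effort is optimal if and only if $\Psi(p)\ge0$, and low effort is optimal if and only if $\Psi(p)\le0$.*

We can now treat the two kinds of noise that Deimen and Wirtz (2020, Section 2) set aside.

**Corollary 1** *Let $S=\{\alpha,\beta,\omega\}$, with $P^L_\beta=P^L_\omega$, $P^H_\alpha=P^H_\omega$, and $\Delta_\alpha,\Delta_\beta<0<\Delta_\omega$. Put $K_L=K(P^L_\alpha,P^L_\omega)$ and $K_H=K(P^H_\omega,P^H_\beta)$. High effort is optimal if and only if*
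$$\Delta_\omega p_\omega\ \ge\ K_L|\Delta_\alpha|\,p_\alpha+\frac{|\Delta_\beta|}{K_H}\,p_\beta. \tag{6}$$

For instance, replace the success probabilities $4/5$ and $1/5$ of Section 3 by $1-\varepsilon$ and $\eta$, where $0<c<1-\varepsilon-\eta$. Then $K_L=K_H=K$, and (6) reads
$$(1-\varepsilon-\eta-c)\,p_\omega\ge c\,(Kp_\alpha+p_\beta/K).$$
The example has $K=5/2$. For $\eta=0$, the distances in (2) are $1-\varepsilon^n$, so $K=(1-\delta\varepsilon)/(1-\delta)$. Substituting $p_\beta=1-p_\alpha-p_\omega$ then recovers the threshold of Deimen and Wirtz.

**Corollary 2** *Let success have probability $1-\varepsilon_\alpha$ in state $\alpha$, probability $1-\varepsilon_\omega$ in state $\omega$ under high effort, and probability zero otherwise. Assume $\varepsilon_\alpha,\varepsilon_\omega\in(0,1)$ and $0<c<1-\varepsilon_\omega$. Then Proposition 1 applies with $\kappa_\alpha=1-\delta\varepsilon_\alpha$ and $\kappa_\beta=\kappa_\omega=1-\delta$. The indifference set is a line segment if and only if $\varepsilon_\alpha=\varepsilon_\omega$.*

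### 4.2 Perseverance and procrastination

Deimen and Wirtz measure these two traits by counting failures. With general outcomes, we count periods. *Procrastination* $M$ is the number of periods before the first high effort. *Perseverance* $N$ is the total number of high-effort periods. Both are random and may be infinite.

Write $w=(p_s\Delta_s)_{s\in S}$. The following result does not require either effort level to be unambiguous.

**Proposition 4** *Consider two students who face the same outcome distributions and have the same discount factor. Suppose their beliefs and costs give $w\le w'$ in every coordinate.*

*(i) If high effort is optimal for the first, it is optimal for the second. In particular, for fixed conditional beliefs on $S_H$ and on its complement, high effort is optimal if and only if the control belief is at least some cutoff.*

*(ii) Suppose both have full-support beliefs, follow $e^*$, and draw from the same sequences $X$ and $Y$. Almost surely, at every date, the second has chosen high effort at least as often as the first. Hence $M'\le M$ and $N'\ge N$.*

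With three states, both traits can be described by first passage times.

**Proposition 5** *In the setting of Corollary 1, let the student follow $e^*$ from a full-support belief, and put*
$$b=\frac{|\Delta_\beta|\,p_\beta}{K_H\Delta_\omega p_\omega}.$$
*Her procrastination is*
$$M=\min\{m:\ K_L|\Delta_\alpha|p_\alpha\,\ell^L_m(\alpha)\le(1-b)\Delta_\omega p_\omega\,\ell^L_m(\omega)\}.$$
*In states $\beta$ and $\omega$, almost surely,*
$$\min\{n:\ell^H_n(\omega)\le b\,\ell^H_n(\beta)\}\ \le\ N\ \le\ \min\{n:\ell^H_n(\omega)< b\,\ell^H_n(\beta)\}.$$
*In state $\omega$, the probability that she abandons high effort forever is at most $b$.*

### 4.3 Welfare and policies

Suppose that effort in fact pays, so the true state lies in $S_H$. By Proposition 4, raising the control belief of a student with a full-support prior, with conditional beliefs fixed, weakly advances every period of high effort. It therefore weakly raises her true expected payoff, whatever the noise in her grades.

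The effect of better feedback depends on which effort level receives it. Garbling cannot increase total variation distance, so adding feedback to an effort level weakly raises its constant in (2). In the setting of Corollary 1, feedback on hard work weakly enlarges the high-effort region and weakly lowers the bound $b$. Feedback on low effort weakly shrinks that region and leaves $b$ unchanged.

## 5 Conclusion

The comparison of pivotal plans introduced by Deimen and Wirtz extends well beyond conclusive successes once it is applied to spells. It gives the optimal policy whenever one effort level is unambiguous, and an explicit formula whenever each has two types. If neither effort level is unambiguous, we obtain monotonicity and a cutoff, but no formula for it. Our arguments do not cover three or more effort levels.

## A Appendix

**Notation.** Under the reference expectation $E$, the sequences $X$ and $Y$ are independent and i.i.d., with distributions $|S|^{-1}\sum_sP^L_s$ and $|S|^{-1}\sum_sP^H_s$. Likelihoods are products of densities with respect to these distributions. A comparison of two likelihoods can fail only where one of them is positive. Hence the conditions defining a spell hold almost surely under $E$ if and only if they do so in every state.

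Vectors in $\mathbb R^S$ are multiplied coordinatewise, $\mathbf 1_s$ is a unit vector, and $x^\pm=\max\{\pm x,0\}$. Terms evaluated at an infinite stopping time are zero. Likelihoods have expectation one, so the discounted series below converge absolutely in expectation.

**Plans as arrays.** An *array* is a family $I=(I_{mn})_{m,n\ge0}$ in which $I_{mn}\in\{0,1\}$ is a measurable function of $X_1,\dots,X_m,Y_1,\dots,Y_n$, nondecreasing in $m$ and nonincreasing in $n$.

A plan defines an array: put $I_{mn}=1$ if its $(n+1)$st high effort precedes its $(m+1)$st low effort. Conversely, given an array, choose $H$ after $m'$ low and $n'$ high efforts exactly when $I_{m'n'}=1$. To see that this plan reproduces $I$, consider how it leaves the rectangle $\{m'\le m,\ n'\le n\}$. If it leaves by high effort from $(m',n)$, then $I_{mn}\ge I_{m'n}=1$. If it leaves by low effort from $(m,n')$, then $I_{mn}\le I_{mn'}=0$.

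The $(n+1)$st high effort occurs at date $n+M_n$, where $M_n=\min\{m:I_{mn}=1\}$, and $\delta^{M_n}=(1-\delta)\sum_m\delta^mI_{mn}$. The normalized gain over low effort forever is therefore
$$
\begin{aligned}
J(w,I)&=(1-\delta)\sum_n\delta^n\sum_sw_sE_s\delta^{M_n}\\
&=(1-\delta)^2\,E\sum_{m,n}\delta^{m+n}I_{mn}\sum_sw_s\,\ell^L_m(s)\,\ell^H_n(s).
\end{aligned}\tag{7}
$$
The plan begins with high effort exactly when $I_{00}=1$.

**A stopping identity.** For one effort level $e$ and $z\in\mathbb R^S$, let
$$\varphi_e(z)=\sup_{\rho\ge1}\sum_sz_s(1-E_s\delta^\rho),$$
where $\rho$ is a stopping time of the outcomes of $e$. This function is convex, continuous, nondecreasing, and positively homogeneous, and $|\varphi_e(z)|\le\sum_s|z_s|$. Dropping the index $e$, its Bellman equation is
$$\varphi(z)=(1-\delta)\sum_sz_s+\delta E\varphi^+(z\ell_1).$$
Apply this at $z\ell_n$, multiply by $\delta^n$, sum over $n<\rho\wedge T$, take expectations, and let $T\to\infty$. For every stopping time $\rho\ge0$ we obtain
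$$\varphi^+(z)-\sum_sz_s(1-E_s\delta^\rho)=E\Big[\sum_{n<\rho}\delta^n\varphi^-(z\ell_n)+\delta^\rho\varphi^+(z\ell_\rho)\Big]. \tag{8}$$
Thus the first $n\ge0$ with $\varphi(z\ell_n)<0$ attains $\varphi^+(z)$, and the first such $n\ge1$ attains $\varphi(z)$.

**Proof of Lemma 1.** Consider the two states $G,G'$. Let $K^*$ be the supremum of $(1-E_G\delta^\rho)/(1-E_{G'}\delta^\rho)$ over $\rho\ge1$. Numerator and denominator lie in $[1-\delta,1]$, so $K^*$ is finite and $z=(1,-K^*)$ satisfies $\varphi(z)=0$. For $u,v\ge0$,
$$(u,-K^*v)=vz+(u-v)(1,0),$$
so $\varphi(u,-K^*v)$ has the sign of $u-v$. Identity (8) now gives the inequality and its equality case with $K^*$ in place of $K$.

It remains to compute $K^*$. Let $W_n$ be the log likelihood ratio of $G$ to $G'$, and let $\rho$ be the first $n$ with $W_n<0$. This time satisfies the equality condition. The Sparre Andersen identity (Feller, 1971, Section XII.7) states that, for any real random walk,
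$$1-E\delta^\rho=\exp\Big(-\sum_{n\ge1}\frac{\delta^n}{n}\Pr(W_n<0)\Big).$$
Under either distribution, our increments can be infinite with at most one sign. The identity extends to this case by truncating the increments at $\pm C$ and using dominated convergence as $C\to\infty$. Hence
$$\log K^*=\sum_{n\ge1}\frac{\delta^n}{n}\big[\Pr\nolimits_{G'}(W_n<0)-\Pr\nolimits_G(W_n<0)\big].$$
The event $\{W_n<0\}$ attains the total variation distance, so $K^*=K(G,G')$. □

**Proof of Proposition 1.** Let $\mathcal W$ be the cone of vectors that are nonnegative on $S_H$, nonpositive on $S_L$, and zero elsewhere. It contains $p\Delta$ and is closed under multiplication by nonnegative vectors. Note that $\Phi(p)=\varphi_H(\kappa p\Delta)$.

*Part 1: An upper bound for every plan.*

1) *The common random date.* Define
$$x_m(s)=\frac{(1-\delta)\delta^m\ell^L_m(s)}{\kappa_s}\mathbf 1\{m<\sigma\},\qquad t_m(s)=E\Big[\sum_{j\ge m}x_j(s)\,\Big|\,X_1,\dots,X_m\Big].$$
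Each $t(s)$ is a nonnegative supermartingale with $t_0(s)=1$ and $Et_m(s)\to0$. For every stopping time $\rho$ of $X$,
$$Et_\rho(s)=E\sum_{m\ge\rho}x_m(s)=1-\frac{1-E_s\delta^{\rho\wedge\sigma}}{\kappa_s}.$$

Take $r\in S_L$ and $s\in S_H$, and put $K=K(P^L_r,P^L_s)$. Since $\sigma$ is a spell, Lemma 1 gives $\kappa_r=K\kappa_s$. It also gives $1-E_r\delta^{\rho\wedge\sigma}\le K(1-E_s\delta^{\rho\wedge\sigma})$. Therefore $Et_\rho(r)\ge Et_\rho(s)$. Choosing $\rho=m$ on $\{t_m(r)<t_m(s)\}$ and $\rho=\infty$ elsewhere shows that $t_m(r)\ge t_m(s)$ almost surely.

Now put
$$\bar t_m=\min_{r\in S_L}t_m(r),\qquad a_m=\bar t_m-E[\bar t_{m+1}\mid X_1,\dots,X_m].$$
A minimum of supermartingales is a supermartingale, so $a_m\ge0$. Telescoping gives $E\sum_{m\ge\rho}a_m=E\bar t_\rho$, and in particular $E\sum_ma_m=1$. Also $a_0\ge1-Et_1(r)=x_0(r)>0$ for $r\in S_L$.

By construction, $t_m(s)\le\bar t_m$ on $S_H$ and $t_m(s)\ge\bar t_m$ on $S_L$. Consequently, for every $z\in\mathcal W$, every state $s$, and every stopping time $\rho$ of $X$,
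$$z_s\,E\sum_{m\ge\rho}x_m(s)\ \le\ z_s\,E\sum_{m\ge\rho}a_m. \tag{9}$$

2) *One spell.* Fix $w\in\mathcal W$ and an array $I$, and put $z=\kappa w$. Let $B(w,I)$ be the part of the last sum in (7) with $m<\sigma$:
$$B(w,I)=(1-\delta)\,E\sum_{n,s}\delta^n\ell^H_n(s)\,z_s\sum_mI_{mn}x_m(s).$$
For fixed $n$ and fixed $Y$, we have $I_{mn}=\mathbf 1\{m\ge M_n\}$, and $M_n$ is a stopping time of $X$. As $X$ and $Y$ are independent under $E$, (9) allows us to replace $x_m(s)$ by $a_m$. This gives
$$B(w,I)\le E\sum_ma_mU_m,\qquad U_m=(1-\delta)\,E\Big[\sum_n\delta^nI_{mn}\sum_sz_s\ell^H_n(s)\,\Big|\,X\Big].$$
For fixed $m$ and fixed $X$, we have $I_{mn}=\mathbf 1\{n<\tau\}$ for a stopping time $\tau\ge0$ of $Y$. Thus $U_m=\sum_sz_s(1-E_s\delta^\tau)\le\varphi_H^+(z)$, and
$$B(w,I)\le\varphi_H^+(\kappa w). \tag{10}$$
Furthermore, $U_0\le\varphi_H(z)$ if $I_{00}=1$, and $U_0=0$ if $I_{00}=0$. Since $a_0>0$, (10) is strict when $I_{00}=1$ and $\varphi_H(z)<0$, and when $I_{00}=0$ and $\varphi_H(z)>0$.

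3) *All spells.* Put $\sigma_0=0$, and let $\sigma_{k+1}-\sigma_k$ be $\sigma$ applied to the low-effort outcomes after $\sigma_k$. Once $\sigma_k=\infty$, all later times are infinite. The intervals $\sigma_k\le m<\sigma_{k+1}$ partition the nonnegative integers.

Condition on $\sigma_k<\infty$ and on $X_1,\dots,X_{\sigma_k}$. The later outcomes have their original reference distribution, and $(I_{\sigma_k+m,n})_{m,n}$ is an array $I^k$ for them. The $k$th interval therefore contributes $\delta^{\sigma_k}B(w\ell^L_{\sigma_k},I^k)$ to (7). With $z^k=\kappa w\ell^L_{\sigma_k}$, (10) yields
$$J(w,I)\le\sum_{k\ge0}E\big[\delta^{\sigma_k}\varphi_H^+(z^k)\big]. \tag{11}$$
The inequality is strict in the two cases noted after (10).

*Part 2: The bound is attained.*

On $\{\sigma_k<\infty\}$, let
$$\tau_k=\min\{n\ge0:\varphi_H(z^k\ell^H_n)<0\}.$$
On $\{\sigma_{k+1}<\infty\}$, we have $z^{k+1}=z^kg$, where $g$ is the likelihood vector of a completed spell. Almost surely this vector favors $H$. With $\lambda=\max_{r\in S_L}g(r)\ge0$, it follows that $z^{k+1}\ge\lambda z^k$ in every coordinate. Monotonicity and homogeneity give
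$$\varphi_H(z^{k+1}\ell^H_n)\ge\lambda\,\varphi_H(z^k\ell^H_n)\qquad\text{for all } n.$$
Hence $\tau_{k+1}\ge\tau_k$ almost surely.

Define $I^*_{mn}=1$ if $n<\tau_k$ for some $k$ with $\sigma_k\le m$, and $I^*_{mn}=0$ otherwise. This is an array. On the $k$th interval, it almost surely equals $\mathbf 1\{n<\tau_k\}$. Conditional on $X_1,\dots,X_{\sigma_k}$, that interval contributes
$$\delta^{\sigma_k}\sum_sz^k_s(1-E_s\delta^{\tau_k})=\delta^{\sigma_k}\varphi_H^+(z^k)$$
by (8). So $I^*$ attains (11).

Take $w=p\Delta$. The strict cases of (11) show that only $H$ is optimal if $\Phi(p)>0$ and only $L$ is optimal if $\Phi(p)<0$. If $\Phi(p)=0$, then $I^*$ begins with $H$. Replacing $\tau_0$ by 0 then preserves both the nesting and the payoff, so $L$ is optimal as well.

Finally, homogeneity gives $\varphi_H(z^k)=\Phi(p^k)\sum_sp_s\ell^L_{\sigma_k}(s)$. The last factor changes $E$ to $E_p$, which turns (11) into (4). □

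**Proof of Proposition 2.**

(i) The first claim follows from Proposition 1 and the convexity of $\Phi$. Suppose now that low effort has no spell, and let
$$\chi(w)=-\varphi_L(-w)=\min_{\rho\ge1}\sum_sw_s(1-E_s\delta^\rho).$$
For $r\in S_L$ and $s\in S_H$, put $v^{rs}=K(P^L_r,P^L_s)\mathbf 1_s-\mathbf 1_r$. Lemma 1 gives $\chi(v^{rs})=0$. If $\chi(\sum v^{rs})\le0$, a minimizing time would give equality in Lemma 1 for every pair and would be a spell. Hence $\chi(\sum v^{rs})>0$. For small $\gamma>0$, the vectors $u^{rs}=v^{rs}-\gamma\mathbf 1_r$ and $u=\sum u^{rs}$ therefore satisfy
$$\chi(u^{rs})<0<\chi(u).$$
Each $u^{rs}$ is a positive multiple of $p^{rs}\Delta$ for a belief $p^{rs}$ on $\{r,s\}$. Thus $u$ is a positive multiple of $\bar p\Delta$ for a convex combination $\bar p$ of these beliefs.

Consider first the arrays that ignore $Y$. In the first line of (7), each term $\sum_sw_sE_s\delta^{M_n}$ is at most $\sum_sw_s+\chi^-(w)$. This bound is attained by taking all $M_n$ equal. If $\chi(w)>0$, beginning with $L$ loses at least $(1-\delta)|\chi(w)|$ in the term $n=0$. If $\chi(w)<0$, beginning with $H$ loses at least that amount.

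Now let high effort, in state $s$, pay 0 with probability $1-\xi$ and $\mu^H_s/\xi$ with probability $\xi$, with no other feedback. For any array $I$, let $I^0$ be the array obtained by setting all $Y_n$ to zero. The two have the same first action, and $I_{mn}\ne I^0_{mn}$ has probability at most $n\xi$ in every state. Hence
$$|J(w,I)-J(w,I^0)|\le\frac{\xi}{1-\delta}\sum_s|w_s|$$
uniformly in $I$. For small $\xi$, only $L$ is optimal at each $p^{rs}$ and only $H$ is optimal at $\bar p$. The low-effort region is not convex, whereas $\{\Phi\le0\}$ is convex for every $\kappa$.

(ii) Let $\tau$ be a high-effort spell, let $A(p)$ denote (1), and let $\tau'$ attain (3). Put
$$\theta_s=\frac{1-E_s\delta^{\tau'}}{1-E_s\delta^\tau}>0.$$
For $s\in S_H$ and $r\in S_L$, apply Lemma 1 to $(P^H_s,P^H_r)$. It holds with equality at $\tau$, so $\theta_s\le\theta_r$. With $\lambda=\max_{s\in S_H}\theta_s>0$, we obtain $A(p)\le\Phi(p)\le\lambda A(p)$. The two signs agree.

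Conversely, suppose that the indifference set $\{\Phi=0\}$ is convex. By Lemma 1, each vector $z^{sr}=\mathbf 1_s-K(P^H_s,P^H_r)\mathbf 1_r$ satisfies $\varphi_H(z^{sr})=0$. Each is a positive multiple of $\kappa p\Delta$ for some belief $p$. Convexity and homogeneity give $\varphi_H(\sum z^{sr})=0$. A maximizing time must then give equality in Lemma 1 for every pair, so it is a high-effort spell. □

**Proof of Proposition 3.** Write $\Psi_{ij}$ for the sum in (5). Relabeling types does not change $\Psi$, so let type 1 of each effort level have the weakly higher mean.

1) *Suppose $\Delta_{11}\le0$.* Then $\Delta_{10}\le0$ as well, and class (a) applies with $G=G_1$. Up to a positive constant, the expression maximized in (3) is
$$(1-E_{F_0}\delta^\tau)\,(C_0+R_\tau C_1),\qquad C_b=w_{0b}+K_Lw_{1b},\qquad R_\tau=\frac{1-E_{F_1}\delta^\tau}{1-E_{F_0}\delta^\tau}.$$
Lemma 1, applied in both orders, shows that $R_\tau\in[1/K_H,K_H]$ and that both endpoints are attained. The first factor is positive, so $\Phi$ has the sign of $\max_j\Psi_{1j}$.

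For fixed $j$, write $\Psi_{1j}=A_0+K_LA_1$ and $\Psi_{0j}=K_LA_0+A_1$, where $A_a$ collects the terms of low-effort type $a$. Since $A_1\le0$ and $K_L\ge1$, we have $\Psi_{0j}\ge K_L\Psi_{1j}$. Thus $\min_i\Psi_{ij}$ has the sign of $\Psi_{1j}$, and $\Psi$ has the sign of $\Phi$.

2) *Suppose $\Delta_{11}>0$.* Then $\Delta_{01}>0$ as well. Exchanging the effort levels in the first paragraph of case 1 shows that $H$ is optimal exactly when $\min_i\Psi_{i1}\ge0$, and $L$ exactly when $\min_i\Psi_{i1}\le0$. The terms of high-effort type 1 are nonnegative, so $\Psi_{i0}\le K_H\Psi_{i1}$. Hence $\min_i\Psi_{i0}\le K_H\min_i\Psi_{i1}$, and $\Psi$ has the sign of $\min_i\Psi_{i1}$. □

**Proof of Corollary 1.** The first time $\sigma$ with $\ell^L_\sigma(\alpha)<\ell^L_\sigma(\omega)$ is a low-effort spell. The first time $\tau$ with $\ell^H_\tau(\omega)<\ell^H_\tau(\beta)$ is a high-effort spell. By Lemma 1, in the order $(\alpha,\beta,\omega)$, the vectors $(1-E_s\delta^\sigma)_s$ and $(1-E_s\delta^\tau)_s$ are proportional to $(K_L,1,1)$ and $(1,1/K_H,1)$. Propositions 1 and 2(ii) give (6). □

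**Proof of Corollary 2.** The model is in class (b), which gives $\kappa$. If $\varepsilon_\alpha=\varepsilon_\omega$, Corollary 1 applies.

Suppose $\varepsilon_\alpha\ne\varepsilon_\omega$. A high-effort record that begins with a success has $\ell^H_n(\omega)>0=\ell^H_n(\beta)$, so it does not favor $L$. A spell could never stop along such a record, and all such records would have to favor $H$. But a success followed by sufficiently many repetitions of the outcome that is likelier in $\alpha$ gives $\ell^H_n(\alpha)>\ell^H_n(\omega)$. So there is no high-effort spell, and by Proposition 2(ii) the indifference set is not convex. □

**Proof of Proposition 4.**

(i) Let $I$ and $I'$ be optimal arrays for $w$ and $w'$. Their pointwise maximum $I\vee I'$ and minimum $I\wedge I'$ are arrays. Put
$$D=(I\vee I')-I'=I-(I\wedge I')\ge0.$$
The last expression in (7) is linear in $I$. Evaluated at $D$, it is nondecreasing in $w$. Therefore
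$$J(w',I\vee I')-J(w',I')\ \ge\ J(w,I)-J(w,I\wedge I')\ \ge\ 0 .$$
So $I\vee I'$ is optimal for $w'$, and it begins with $H$ whenever $I$ does.

Raising the control belief with conditional beliefs fixed weakly raises every coordinate of $w$. High effort is optimal when this belief is 1. The set on which it is optimal is closed, because the best gain from each first action is Lipschitz in $w$. This gives the cutoff.

(ii) Suppose that at some date the students have equal counts of high effort. They have then seen the same $m$ low-effort and $n$ high-effort outcomes. Their current weight vectors are positive multiples of $w\ell^L_m\ell^H_n$ and $w'\ell^L_m\ell^H_n$, which are ordered. Positive scaling does not affect optimal actions. By (i), if the first student chooses $H$, so does the second. The counts start equal and rise by at most one per period, so the first can never overtake the second. □

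**Proof of Proposition 5.** By (6) and Bayes' rule, after $m$ low and $n$ high efforts the student chooses $H$ exactly when
$$\ell^H_n(\omega)\Big[\ell^L_m(\omega)-\frac{K_L|\Delta_\alpha|p_\alpha}{\Delta_\omega p_\omega}\,\ell^L_m(\alpha)\Big]\ \ge\ b\,\ell^H_n(\beta)\,\ell^L_m(\omega). \tag{12}$$
Setting $n=0$ gives $M$.

Since $\Delta_\alpha\ne\Delta_\omega$ and $P^H_\alpha=P^H_\omega$, we have $P^L_\alpha\ne P^L_\omega$. In states $\beta$ and $\omega$, therefore, $\ell^L_m(\omega)>0$ and $\ell^L_m(\alpha)/\ell^L_m(\omega)\to0$ almost surely. If $\ell^H_n(\omega)<b\,\ell^H_n(\beta)$, then (12) fails for every $m$. If $\ell^H_n(\omega)>b\,\ell^H_n(\beta)$, it holds for all large $m$. These two facts give the bounds on $N$.

Finally, let $\nu$ denote the lower bound on $N$. Then
$$\Pr\nolimits_\omega(N<\infty)\le E\big[\ell^H_\nu(\omega);\,\nu<\infty\big]\le b\,E\big[\ell^H_\nu(\beta);\,\nu<\infty\big]\le b.\qquad\square$$
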